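\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KM}{\mathsf T}
\newcommand{\Enc}{\mathsf S}
\newcommand{\Flow}{\mathbf P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\deq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
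\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existence and stability of the Kim--Milman flow\\ in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Kim--Milman flow is well posed for every probability measure on $\R^\N$ with square-integrable coordinates, and we determine exactly when it is stable. Along a sequence of targets whose finite-dimensional marginals converge, the flows converge if and only if the minimum mean-square error of each coordinate does. No regularity, absolute continuity or finite transport cost is assumed. Under the usual heat flow criterion, the flow is a Lipschitz function of its Gaussian seed and commutes with the symmetries of the target. This gives a contraction theorem for all strongly log-concave measures on $\R^\N$. It also shows that the continuum $\Phi^4_2$ and $\Phi^4_3$ measures are Lipschitz images of white noise, in finite volume and throughout the high-temperature phase.
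\end{abstract}

\section{Introduction}

Let $X\sim\mu$ be a random vector and let $Z\sim\gamma$ be an independent standard Gaussian vector. Up to a change of time and scale, the flow of \citet{KM12}, also called the probability flow ODE, is
\begin{align}\label{eq:ode}
    \dot Y_t = m_t(Y_t)\,,\qquad m_t(y)\deq \E[X\mid tX+Z=y]\,,\qquad Y_0\sim\gamma\,.
\end{align}
The Kim--Milman map $\KM^\mu: Y_0\mapsto \lim_{t\to\infty}Y_t/t$ transports $\gamma$ to $\mu$. Its main appeal is that, for large classes of targets, its Lipschitz constant does not depend on the dimension \citep{MS23,FMS24,BP25}.

\citet{CEP26} recently showed that $\KM^\mu$ exists for every $\mu$ on $\R^n$ with finite second moment, and that $\mu\mapsto\KM^\mu$ is nearly Lipschitz in $W_2$ at regular targets. Both results are tied to finite dimension. The existence proof uses local bounds on the vector field, and the stability bound contains the dimension in a logarithm. More importantly, the $W_2$ distance between two extended systems, such as two lattice models in a large box, typically diverges with the volume. It then says nothing about any given coordinate. This leaves two questions. Does the flow survive when the dimension becomes infinite? And which perturbations of the target leave each coordinate of the flow nearly unchanged?

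We answer both without any regularity assumption. Write $\mmse_i(\mu,t)\deq\E(X_i-m_{t,i}(tX+Z))^2$ for the error made in estimating the $i$th coordinate from the whole noisy observation.

\begin{theorem}[Informal; see Theorems~\ref{thm:wellposed}, \ref{thm:main} and~\ref{thm:lip}]\label{thm:intro}
Let $\mu$ be any probability measure on $\R^\N$ with square-integrable coordinates.
\begin{enumerate}[label=(\roman*)]
\item Equation~\eqref{eq:ode} has a solution with $\Law(Y_t)=\Law(tX+Z)$ for all $t$, and it is unique in law. For $s<t$, $Y_s$ is a $1$-Lipschitz function of $Y_t$.
\item Suppose that the finite-dimensional marginals of $\mu_n$ converge in $W_2$ to those of $\mu$. Then the flows of $\mu_n$ converge to the flow of $\mu$ if and only if
\begin{align*}
    \mmse_i(\mu_n,t)\to\mmse_i(\mu,t)\qquad\text{for every $i$ and almost every $t$.}
\end{align*}
\item If this holds for finite-dimensional measures $\mu_n$ that satisfy the heat flow criterion uniformly, then each coordinate of $\KM^{\mu_n}$ converges in $L^2(\gamma)$. The limit $\KM^\mu$ is a Lipschitz map from $\gamma$ to $\mu$ that does not depend on the approximation.
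\end{enumerate}
\end{theorem}

Here ``Lipschitz'' refers to the $\ell^2$ distance. The regularity in (iii) cannot be dropped: in infinite dimension the flow can lose information, and the existence theorem of \citet{CEP26} fails for maps (Section~\ref{sec:sharp}).

Part (i) is outside the scope of the usual theories of flows. The laws of $tX+Z$ can be mutually singular, and $m_t$ need not take values in $\ell^2$. The field $m_t$ is formally monotone, but this does not give uniqueness, because two solutions need not differ by an element of $\ell^2$.

Our proof compares an arbitrary solution with the flows of many finite-dimensional marginals at once. None of the individual errors is known to be small. However, each is bounded by the energy that the marginal flow dissipates, and the errors of nested marginals are nearly orthogonal. Averaging over $N$ marginals gives an error of order $N^{-1/2}$. For the ``only if'' part of (ii), we show that the velocity of a coordinate cannot oscillate rapidly in time, whatever the target and the dimension.

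Our main application is to Euclidean field theory. Lipschitz transport maps along the renormalization flow were known for lattice regularizations \citep{Shen24,BBD24}. We show that for $\Phi^4_2$ and $\Phi^4_3$ the Kim--Milman maps converge when the cutoffs are removed (Theorem~\ref{thm:phi4}). The continuum field is therefore a Lipschitz, increasing, translation-equivariant function of a single white noise.

\section{Notation, preliminaries, and related work}

We give $\R^\N$ the product topology and let $\gamma\deq\mathcal N(0,1)^{\otimes\N}$. The set $\cP_2(\R^\N)$ consists of the probability measures with $\int x_i^2\dd\mu<\infty$ for every $i$. We write $|\cdot|\in[0,\infty]$ for the $\ell^2$ norm, $(e_i)$ for the coordinate vectors, and $\|\cdot\|$ for the $L^2$ norm of a random variable. We set $\rho_t^\mu\deq\Law(tX+Z)$, and expectations of functions indexed by $t$ are taken under $\rho_t^\mu$. The superscript $\mu$ is dropped when it is clear.

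A map $F:\R^\N\to\R^\N$, defined $\rho_t$-almost everywhere, is \emph{$L$-Lipschitz} if $|F(y)-F(y')|\le L\,|y-y'|$ for all $y,y'$ in a set of full measure. By the Cameron--Martin theorem, this implies $|F(y+h)-F(y)|\le L\,|h|$ for every $h\in\ell^2$ and almost every $y$.

A measure is \emph{finite-dimensional} if it is concentrated on $\R^E\times\{0\}$ for a finite set $E\subset\N$. The \emph{marginal} $\mu^E$ is the law of $(X_i\mathbf 1_{i\in E})_{i\in\N}$. With $[n]\deq\{1,\dots,n\}$, martingale convergence gives
\begin{align}\label{eq:martconv}
    m^{\mu^{[n]}}_{t,i}\to m^\mu_{t,i}\qquad\text{$\rho_t$-a.e.\ and in }L^2(\rho_t)\,.
\end{align}
We use this limit to fix a version of $m_t(y)$ that is Borel in $(t,y)$. The function $t\mapsto\|m_{t,i}\|^2=\E X_i^2-\mmse_i(\mu,t)$ is non-decreasing.

\begin{definition}
We say that $\mu_n\to\mu$ \emph{locally} if $W_2(\mu_n^E,\mu^E)\to0$ for every finite $E$. We write $\mu_n\Rightarrow\mu$ if, in addition, $\mmse_i(\mu_n,t)\to\mmse_i(\mu,t)$ for every $i$ and almost every $t>0$.
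\end{definition}

By~\eqref{eq:martconv}, we always have $\mu^{[n]}\Rightarrow\mu$.

\subsection{Construction in finite dimension}\label{sec:construction}

Let $\mu\in\cP_2(\R^\N)$ be concentrated on $\R^E\times\{0\}$. Then $m_t$ takes values in $\R^E$, depends only on the coordinates in $E$, and is smooth in $(t,y)$ for $t>0$. Tweedie's identities read
\begin{align}\label{eq:tweedie}
    \nabla\log\rho_t(y)=t\,m_t(y)-y\,,\qquad \nabla m_t=tA_t\,,\qquad A_t(y)\deq\Cov(X\mid tX+Z=y)\,,
\end{align}
and $\partial_t\rho_t+\nabla\cdot(\rho_tm_t)=0$ on $\R^E$.

Since $\nabla m_t\succeq0$, equation~\eqref{eq:ode} can be solved towards smaller times without blow-up. This gives smooth $1$-Lipschitz maps $\Enc_{t\to s}$ for $0<s\le t$, and $(\Enc_{t\to s})_\sharp\rho_t=\rho_s$ by Liouville's formula. Almost every trajectory extends to $s=0$, because $\|m_{r,i}\|\le\|X_i\|$. The laws of $(\Enc_{t\to s}(y))_{s\le t}$, with $y\sim\rho_t$, are consistent in $t$. They define a solution of~\eqref{eq:ode} on $[0,\infty)$ with marginals $\rho_t$.

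The process $Y_t/\sqrt{1+t^2}$ is the reverse Ornstein--Uhlenbeck flow of \citet{CEP26} at time $\frac12\log(1+t^{-2})$. We use $t$ because it places the seed at a finite time.

\subsection{Assumption and existing properties}

\subsubsection{Stochastic localization identities}

Let $\mu$ be finite-dimensional, let $W$ be a Brownian motion independent of $X$, and put $\theta_\tau\deq\tau X+W_\tau$. The conditional mean $a$ and covariance $A$ of $X$ given $\theta_\tau$ satisfy
\begin{align*}
    \mathrm d\theta=a\dd\tau+\mathrm dB\,,\qquad \mathrm da=A\dd B\,,\qquad \mathrm dA=\nabla_\theta A\cdot\mathrm dB-A^2\dd\tau
\end{align*}
for a Brownian motion $B$ \citep{Eld13,KP23}. Setting $\tau=t^2$ and applying It\^o's formula gives the following lemma. All terms are integrable because, up to powers of $t$, the matrix $A_t$ and its derivatives are conditional cumulants of $Z$.

\begin{lemma}\label{lem:sl}
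Let $V_t\deq\theta_{t^2}/t\sim\rho_t$ and $\cL_t\deq t^{-1}(\Delta+\nabla\log\rho_t\cdot\nabla)$. Then $V$ is a diffusion with generator $\cL_t+m_t\cdot\nabla$, and its time reversal has generator $\cL_t-m_t\cdot\nabla=t^{-1}(\Delta-y\cdot\nabla)$. The process $m_t(V_t)$ is a martingale, and
\begin{align}
    \frac{\mathrm d}{\mathrm dt}\,\|m_{t,i}\|^2&=2t\,\E|A_te_i|^2\,,\label{eq:sl1}\\
    \frac{\mathrm d}{\mathrm dt}\,\E|A_te_i|^2&=2t^{-3}\,\E\|\nabla^2m_{t,i}\|_\HS^2-4t\,\E\langle e_i,A_t^3e_i\rangle\,.\label{eq:sl2}
\end{align}
\end{lemma}

\subsubsection{Lipschitz continuity}

Let $\chi:[0,\infty)\to[0,\infty)$ be measurable and locally bounded. For a finite-dimensional measure, the heat flow criterion is
\begin{align}\label{theta}\tag{$\Theta_\chi$}
    A_t(y)\preceq\chi(t)\,I\qquad\text{for all $t>0$ and all $y$}\,.
\end{align}
By~\eqref{eq:tweedie}, this is the Hessian bound in condition $(\Theta)$ of \citet{CEP26}. It makes $m_t$ globally Lipschitz. Hence $Y_t=\KM^\mu_t(Y_0)$ for a $C^1$ map $\KM_t^\mu$, and by Gr\"onwall's inequality $\KM_t^\mu$ and $\KM^\mu$ are Lipschitz with constants
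\begin{align*}
    L_t(\chi)\deq\exp\Bigl(\int_0^tr\chi(r)\dd r\Bigr)\,,\qquad L(\chi)\deq\liminf_{t\to\infty}\frac{L_t(\chi)}t\,.
\end{align*}
For an $\alpha$-strongly log-concave measure, one can take $\chi(t)=(\alpha+t^2)^{-1}$, which gives $L(\chi)=\alpha^{-1/2}$. We do not use~\eqref{theta} in any proof before Section~\ref{sec:lip}.

\subsection{Related work}

\paragraph{Stability of the Kim--Milman map.}
\citet{CPZ25} bounded $\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}$ in terms of the relative Fisher information, and \citet{CEP26} in terms of the relative entropy and of $W_2$. These estimates are quantitative. They require a regular $\mu$ and a perturbation that is small in all coordinates together. Our criterion gives no rate and does not imply them, but it is exact and applies to all targets. As in \citet{CEP26}, the general flow is reached as a limit of better behaved ones.

\paragraph{Flows in infinite dimension.}
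Flows on Wiener space were constructed by \citet{Cru83}. The theory of \citet{DL89} was extended to Wiener space by \citet{AF09} and to metric measure spaces by \citet{AT14}. These works concern vector fields of finite length and solutions that have densities with respect to one reference measure. We have neither. We borrow from them the use of conditional expectations to reduce to finite dimension, and the principle that uniqueness and compactness yield stability. The stochastic counterpart of~\eqref{eq:ode} was solved in infinite volume by \citet{NSZ22} for the Ising model on trees, in a range of temperatures.

\paragraph{Transport maps in infinite dimension.}
\citet{FU04a,FU04b} constructed optimal maps on Wiener space when the transport cost is finite, and extended the contraction theorem of \citet{Caf00} to targets with a log-concave density. \citet{KZ17} posed the problem of constructing optimal maps, in particular equivariant ones, when the cost is infinite. They obtained such maps as limits of finite-dimensional ones for quasi-product measures and for a class of stationary Gibbs measures. We treat the analogous problem for the Kim--Milman map.

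\paragraph{Field theories.}
\citet{Shen24} interpreted the Polchinski flow as a transport map with Lipschitz bounds that are uniform in the lattice spacing; see also \citet{BBD24}. The covariance bound that we use for $\Phi^4$ is due to \citet{BD24}, and rests on an inequality of \citet{DSS23}. A uniform Lipschitz bound does not by itself produce a continuum map. For example, the $1$-Lipschitz functions $z\mapsto z_n$ have no convergent subsequence in $L^2(\gamma)$.

\section{Main results}

\subsection{The ODE and a locality estimate}

\begin{definition}\label{def:flow}
A \emph{Kim--Milman flow} for $\mu\in\cP_2(\R^\N)$ is a continuous process $(Y_t)_{t\ge0}$ in $\R^\N$ such that $Y_t\sim\rho_t$ for all $t$ and, almost surely,
\begin{align*}
    Y_{t,i}=Y_{0,i}+\int_0^tm_{r,i}(Y_r)\dd r\qquad\text{for all $t$ and $i$}\,.
\end{align*}
\end{definition}

The derivative of $Y_t/t$ is $-t^{-2}\,\E[Z\mid tX+Z=y]$ evaluated at $y=Y_t$. Hence $\overline Y\deq\lim_{t\to\infty}Y_t/t$ exists almost surely, has law $\mu$, and satisfies
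\begin{align}\label{eq:terminal}
    \|\overline Y_i-Y_{t,i}/t\|\le1/t\,.
\end{align}
We say that $\mu$ \emph{admits a Kim--Milman map} if $Y_t=\KM_t^\mu(Y_0)$ for Borel maps $\KM^\mu_t$, $t\ge0$. In this case we write $\overline Y=\KM^\mu(Y_0)$.

Our starting point is the following estimate. It contains no dimension and no regularity constant.

\begin{proposition}\label{prop:local}
Let $0<s<t$, and let $Y$ satisfy Definition~\ref{def:flow} on the interval $[s,t]$. Let $i\in E_0\subset E_1\subset\dots\subset E_N$ be finite sets, and let $\Enc^j$ denote the flow maps of $\mu^{E_j}$. Then
\begin{align*}
    \Bigl\|Y_{s,i}-\frac1N\sum_{j=0}^{N-1}\Enc^j_{t\to s}(Y_t)_i\Bigr\|\le\sqrt{\frac{\log(t/s)}{2N}}+\frac1N\sum_{j=0}^{N-1}\int_s^t\delta_j(r)\dd r\,,
\end{align*}
where $\delta_j(r)^2\deq\sum_{k\in E_j}\bigl(\mmse_k(\mu^{E_{j+1}},r)-\mmse_k(\mu,r)\bigr)$.
\end{proposition}

\begin{proof}
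Write $m^j$ and $A^j$ for the conditional mean and covariance associated with $\mu^{E_j}$. Let $\mathcal F_j$ be the $\sigma$-field generated by the coordinates of the observation that lie in $E_j$. The function $u^j_r(y)\deq\Enc^j_{r\to s}(y)_i$ is smooth and $\mathcal F_j$-measurable, and it satisfies
\begin{align*}
    \partial_ru^j_r+m^j_r\cdot\nabla u^j_r=0\,,\qquad u_s^j(y)=y_i\,,\qquad|\nabla u^j_r|\le1\,.
\end{align*}
By the chain rule in finitely many variables,
\begin{align}\label{eq:chain}
    u^j_t(Y_t)-Y_{s,i}=\int_s^t\bigl(D^j_r+R^j_r\bigr)(Y_r)\dd r\,,
\end{align}
where
\begin{align*}
    D^j_r\deq\nabla u^j_r\cdot(m_r^{j+1}-m_r^j)\,,\qquad R^j_r\deq\nabla u^j_r\cdot(m_r-m_r^{j+1})\,.
\end{align*}
The vector $\nabla u^j_r$ is supported in $E_j$, so $\|R^j_r\|\le\delta_j(r)$ by the Pythagorean theorem.

Evaluated at $rX+Z$, the function $D^j_r$ is the conditional expectation of $\nabla u_r^j\cdot(X-m_r^j)$ given $\mathcal F_{j+1}$, and its conditional expectation given $\mathcal F_j$ is zero. Therefore $D_r^0,\dots,D_r^{N-1}$ are orthogonal in $L^2(\rho_r)$, and
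\begin{align}\label{eq:Dbound}
    \|D_r^j\|^2\le\E\langle\nabla u^j_r,A^j_r\nabla u^j_r\rangle\,.
\end{align}
We have no bound on the matrix $A^j_r$, but the right-hand side is a dissipation rate. Along $y_r\deq\Enc^j_{t\to r}(y)$, the vector $p_r\deq\nabla u^j_r(y_r)$ solves $\dot p_r=-rA_r^j(y_r)\,p_r$. Thus
\begin{align*}
    2\int_s^tr\,\langle p_r,A^j_r(y_r)\,p_r\rangle\dd r=|p_s|^2-|p_t|^2\le1\,.
\end{align*}
If $y\sim\rho_t$, the coordinates of $y_r$ in $E_j$ are distributed as under $\rho_r$. Taking expectations and using~\eqref{eq:Dbound}, we get $\int_s^tr\,\|D_r^j\|^2\dd r\le\frac12$. By Cauchy--Schwarz and orthogonality,
\begin{align*}
    \int_s^t\Bigl\|\frac1N\sum_jD_r^j\Bigr\|\dd r\le\Bigl(\int_s^t\frac{\mathrm dr}r\Bigr)^{1/2}\Bigl(\frac1{N^2}\sum_j\int_s^tr\,\|D_r^j\|^2\dd r\Bigr)^{1/2}\le\sqrt{\frac{\log(t/s)}{2N}}\,.
\end{align*}
To conclude, average~\eqref{eq:chain} over $j$, and use Minkowski's inequality and $Y_r\sim\rho_r$.
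\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:wellposed}
Every $\mu\in\cP_2(\R^\N)$ has a Kim--Milman flow, and its law $\Flow^\mu$ on $C([0,\infty);\R^\N)$ is unique. For $0\le s<t$, there is a $1$-Lipschitz map $\Enc^\mu_{t\to s}$ such that $Y_s=\Enc^\mu_{t\to s}(Y_t)$ almost surely. Each of its coordinates is the $L^2(\rho_t)$ limit of the corresponding coordinate of $\Enc_{t\to s}^{\mu^{[n]}}$.
\end{theorem}

A \emph{test function} is a bounded continuous function $\varphi_r(y)$ of $r$ and of finitely many coordinates of $y$. Test functions are dense in $L^2(\mathbf 1_{[0,t]}(r)\dd r\,\rho_r(\mathrm dy))$.

\begin{lemma}\label{lem:compact}
Let $\mu_n\to\mu$ locally and let $Y^n$ be a Kim--Milman flow for $\mu_n$. Then the laws of $Y^n$ are tight. If $\mu_n\Rightarrow\mu$, then for every test function $\varphi$,
\begin{align}\label{eq:approx}
    \int_0^t\|m^{\mu_n}_{r,i}-\varphi_r\|_{L^2(\rho_r^{\mu_n})}^2\dd r\to\int_0^t\|m^{\mu}_{r,i}-\varphi_r\|_{L^2(\rho_r^{\mu})}^2\dd r\,,
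\end{align}
and every limit point of $Y^n$ is a Kim--Milman flow for $\mu$.
\end{lemma}

\begin{proof}
Let $X^n\sim\mu_n$. Tightness follows from $\|Y^n_{t,i}-Y^n_{s,i}\|\le|t-s|\,\|X_i^n\|$ and Kolmogorov's criterion. The integrand on the left of~\eqref{eq:approx} equals
\begin{align*}
    \E\bigl(X^n_i-\varphi_r(rX^n+Z)\bigr)^2-\mmse_i(\mu_n,r)\,.
\end{align*}
Both terms are bounded and converge for almost every $r$, which proves~\eqref{eq:approx}.

A limit point $Y$ has marginals $\rho^\mu_t$. Choose $\varphi$ so that the right-hand side of~\eqref{eq:approx} is less than $\eps^2$. The functional $\omega\mapsto1\wedge|\omega_{t,i}-\omega_{0,i}-\int_0^t\varphi_r(\omega_r)\dd r|$ is bounded and continuous on path space. Its mean is at most $\eps\sqrt t$ at $Y^n$ for large $n$, hence also at $Y$. Therefore
\begin{align*}
    \E\Bigl[1\wedge\Bigl|Y_{t,i}-Y_{0,i}-\int_0^tm^\mu_{r,i}(Y_r)\dd r\Bigr|\Bigr]\le2\eps\sqrt t\,.
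\end{align*}
Let $\eps\searrow0$, and use continuity in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wellposed}]
Existence follows from Section~\ref{sec:construction} and Lemma~\ref{lem:compact}, since $\mu^{[n]}\Rightarrow\mu$.

Fix $i$ and $0<s<t$. By~\eqref{eq:martconv} and dominated convergence, we can choose successively $\{i\}=E_0\subset E_1\subset\cdots$ so that $\int_s^t\delta_j(r)\dd r\le2^{-j}$. Proposition~\ref{prop:local} then shows that, for every flow, $Y_{s,i}$ is the $L^2$ limit of a sequence of functions of $Y_t$. This sequence is determined by $\mu$, and its limit in $L^2(\rho_t)$ defines the $i$th coordinate of $\Enc^\mu_{t\to s}$. The case $s=0$ follows by letting $s\searrow0$. Since $Y_t\sim\rho_t$, all finite-dimensional distributions of $Y$ are determined, which proves uniqueness.

Uniqueness and Lemma~\ref{lem:compact} give $\Flow^{\mu^{[n]}}\to\Flow^\mu$. The measures $\rho_t^{\mu^{[n]}}$ and $\rho_t^\mu$ agree on the first $n$ coordinates. So, for $y\sim\rho^\mu_t$, the pair $(y,\Enc_{t\to s}^{\mu^{[n]}}(y)_i)$ converges in law to $(y,\Enc^\mu_{t\to s}(y)_i)$. The second moments agree for $n\ge i$, and Lemma~\ref{lem:graph} gives convergence in $L^2(\rho_t)$. Along a subsequence, all coordinates converge on a set of full measure. On this set the Lipschitz bound passes to the limit by Fatou's lemma.
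\end{proof}

Uniqueness implies that the flow respects symmetries. Call $O$ \emph{admissible} for $\mu$ in either of two cases. In the first, $O$ permutes the coordinates. In the second, $O$ is an orthogonal operator on $\ell^2$, and $\int\langle h,x\rangle^2\dd\mu\le C\,|h|^2$ for finitely supported $h$. Then $(Ox)_i\deq\langle O^*e_i,x\rangle$ is defined as an $L^2$ limit under $\mu$, $\gamma$ and $\rho_t$.

\begin{corollary}\label{cor:sym}
If $Y$ is the flow of $\mu$ and $O$ is admissible, then $OY$ is the flow of $O_\sharp\mu$. If moreover $O_\sharp\mu=\mu$, then $O$ commutes with $\Enc^\mu_{t\to s}$, and with $\KM^\mu$ when it exists.
\end{corollary}

\begin{proof}
We have $OZ\sim\gamma$, and $tOX+OZ$ generates the same $\sigma$-field as $tX+Z$ up to null sets. Hence $m_t^{O_\sharp\mu}(Oy)=Om_t^\mu(y)$. The integral equation passes to $L^2$ limits of linear combinations, so a continuous version of $OY$ is a flow for $O_\sharp\mu$.
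\end{proof}

\begin{remark}
Theorem~\ref{thm:wellposed} covers data with finite second moment in a separable Hilbert space, with noise $\mathcal N(0,C)$ for an injective trace-class operator $C$. Expand in the eigenvectors of $C$ and rescale each coordinate. The data need not lie in the Cameron--Martin space of the noise.
\end{remark}

\subsection{An exact criterion for stability}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu_n\to\mu$ locally in $\cP_2(\R^\N)$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Flow^{\mu_n}\to\Flow^\mu$ weakly.
\item $\mmse_i(\mu_n,t)\to\mmse_i(\mu,t)$ for every $i$ and almost every $t$.
\end{enumerate}
If $\mu$ and all $\mu_n$ admit Kim--Milman maps, these are also equivalent to
\begin{enumerate}[label=(\alph*),start=3]
\item $\KM^{\mu_n}_{t,i}\to\KM^\mu_{t,i}$ in $L^2(\gamma)$ for all $t$ and $i$,
\end{enumerate}
and they imply that $\KM^{\mu_n}_i\to\KM_i^\mu$ in $L^2(\gamma)$ for all $i$.
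\end{theorem}

The Gaussian case explains the statement. If $\mu=\mathcal N(0,\Sigma)$ with $\Sigma$ bounded, then $Y_t=(I+t^2\Sigma)^{1/2}Y_0$. For uniformly bounded covariances, local convergence is convergence in the weak operator topology, while (c) is convergence in the strong operator topology. Condition (b) is convergence of the diagonal entries of the resolvents. Theorem~\ref{thm:main} can thus be read as a nonlinear Trotter--Kato theorem.

In a fixed finite dimension, (b) follows from $W_2$ convergence (Lemma~\ref{lem:mmse}). Applying this to the regular approximating sequences of \citet{CEP26} shows that their maps realize $\Flow^\mu$. In particular, every finite-dimensional measure admits a Kim--Milman map in our sense.

Up to a sign and the constant $\E X_i^2$, the quantity $\mmse_i(\mu,t)$ is the kinetic energy $\E\dot Y_{t,i}^2$. Kinetic energy is in general only lower semicontinuous, because velocities may oscillate. The next lemma rules this out. Its proof uses the forward--backward martingale decomposition of \citet{LZ88}.

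\begin{lemma}\label{lem:osc}
For every finite-dimensional $\mu$, every $i$ and every $h>0$,
\begin{align*}
    \int_0^\infty\|\dot Y_{s+h,i}-\dot Y_{s,i}\|^2\dd s\le4h\,\E X_i^2\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $g(s)\deq\|m_{s,i}\|^2$, which is non-decreasing with values in $[0,\E X_i^2]$. Fix $s>0$, let $t\deq s+h$, and put $u_r\deq m_{s,i}\circ\Enc_{r\to s}$ for $r\in[s,t]$. Then $\dot Y_{t,i}-\dot Y_{s,i}=(m_{t,i}-u_t)(Y_t)$. This is a function of $Y_t$ alone, so we may replace $Y_t$ by the diffusion $V_t$ of Lemma~\ref{lem:sl}:
\begin{align}\label{eq:split}
    \|\dot Y_{t,i}-\dot Y_{s,i}\|\le\|m_{t,i}(V_t)-m_{s,i}(V_s)\|+\|u_t(V_t)-u_s(V_s)\|\,.
\end{align}
The first term is a martingale increment, and its square is $g(t)-g(s)$.

For the second term, apply It\^o's formula to $V$ and to its time reversal. Since $\partial_ru_r+m_r\cdot\nabla u_r=0$,
\begin{align*}
    u_t(V_t)-u_s(V_s)&=M+\int_s^t\cL_ru_r(V_r)\dd r\,,\\
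    u_s(V_s)-u_t(V_t)&=M'+\int_s^t\cL_ru_r(V_r)\dd r\,,
\end{align*}
where $M$ and $M'$ are stochastic integrals with second moment $\int_s^t\frac2r\,\E|\nabla u_r|^2\dd r$. Subtracting gives $u_t(V_t)-u_s(V_s)=\frac12(M-M')$. The map $\Enc_{r\to s}$ is a contraction from $\rho_r$ to $\rho_s$, so by~\eqref{eq:tweedie} and~\eqref{eq:sl1},
\begin{align*}
    \E|\nabla u_r|^2\le\E|\nabla m_{s,i}|^2=\tfrac s2\,g'(s)\,.
\end{align*}
The square of the second term in~\eqref{eq:split} is thus at most $s\log(t/s)\,g'(s)\le h\,g'(s)$. Altogether,
\begin{align*}
    \|\dot Y_{s+h,i}-\dot Y_{s,i}\|^2\le2\,\bigl(g(s+h)-g(s)\bigr)+2h\,g'(s)\,,
\end{align*}
and it remains to integrate in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:compact} and uniqueness show that (b) implies (a).

For the converse, fix $i$ and $0<a<b$. For a measure $\nu$ with flow $Y$, define
\begin{align*}
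    \mathcal E_h(\nu)^2\deq\int_a^b\Bigl\|\frac{Y_{s+h,i}-Y_{s,i}}h\Bigr\|^2\dd s\,,\qquad \mathcal E_0(\nu)^2\deq\int_a^b\|m^\nu_{s,i}\|^2\dd s\,.
\end{align*}
If $\nu_n\to\nu$ locally and $\Flow^{\nu_n}\to\Flow^\nu$, then $\mathcal E_h(\nu_n)\to\mathcal E_h(\nu)$ for each $h>0$. Indeed, local convergence makes the squares of the $i$th coordinate uniformly integrable at each time, with locally bounded means.

A difference quotient is an average of velocities. Hence Lemma~\ref{lem:osc} gives
\begin{align}\label{eq:energy}
    |\mathcal E_h(\nu)-\mathcal E_0(\nu)|\le2\,\Bigl(h\int x_i^2\dd\nu\Bigr)^{1/2}
\end{align}
for finite-dimensional $\nu$. Applying this to $\nu^{[n]}$ and letting $n\to\infty$ extends~\eqref{eq:energy} to every $\nu\in\cP_2(\R^\N)$. Under (a), we let $n\to\infty$ and then $h\searrow0$ to get $\mathcal E_0(\mu_n)\to\mathcal E_0(\mu)$. The integrals of the monotone functions $s\mapsto\|m^{\mu_n}_{s,i}\|^2$ therefore converge over every interval. So these functions converge at every continuity point of $s\mapsto\|m^{\mu}_{s,i}\|^2$, which is (b).

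Finally, (a) implies (c) by Lemma~\ref{lem:graph}, and (c) implies (a) by tightness. The last assertion follows from (c) and~\eqref{eq:terminal}.
\end{proof}

\subsection{Lipschitz transport maps}\label{sec:lip}

Theorem~\ref{thm:wellposed} recovers the seed from a later point of the flow. We now show that, under~\eqref{theta}, the seed also determines the flow.

\begin{theorem}\label{thm:lip}
Let $\mu_n\Rightarrow\mu$, where the $\mu_n$ are finite-dimensional and satisfy~\eqref{theta} with the same $\chi$. Then $\mu$ admits a Kim--Milman map, and $\KM_t^\mu$ is $L_t(\chi)$-Lipschitz with inverse $\Enc^\mu_{t\to0}$. If $L(\chi)<\infty$, then $\KM^\mu$ is an $L(\chi)$-Lipschitz map from $\gamma$ to $\mu$.
\end{theorem}

By Theorem~\ref{thm:main}, $\KM^\mu$ is then the coordinatewise limit of $\KM^{\nu_n}$ along \emph{every} finite-dimensional sequence $\nu_n\Rightarrow\mu$, regular or not.

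\begin{proof}
Fix $t$ and $i$. We show that the functions $F_n\deq\KM^{\mu_n}_{t,i}$ are precompact in $L^2(\gamma)$. Write $m^n\deq m^{\mu_n}$, let $\chi_*\deq\sup_{[0,t]}\chi$, and let $Q_K$ be the projection onto the coordinates larger than $K$. For $r\le t$, the symmetric matrix $\nabla m^n_r$ has norm at most $b\deq t\chi_*$.

\textbf{We first show that, for each $j$,}
\begin{align}\label{eq:rows}
    \lim_{K\to\infty}\limsup_{n\to\infty}\int_0^t\E|Q_K\nabla m^n_{r,j}|^2\dd r=0\,.
\end{align}
Integrating~\eqref{eq:sl2} gives
\begin{align*}
    \int_0^t\E\|\nabla^2m^n_{r,j}\|_\HS^2\dd r\le\tfrac12\,t^3\,(\chi_*^2+2t^2\chi_*^3)\,.
\end{align*}
For a function $G$ of a standard Gaussian vector and any constant $c$, the Hermite expansion and Cauchy--Schwarz yield
\begin{align*}
    \E|\nabla G|^2\le\|G-c\|\,\bigl(\E|\nabla G|^2+\E\|\nabla^2G\|_\HS^2\bigr)^{1/2}\,.
\end{align*}
Let $\varphi$ be a test function of the first $K$ coordinates. Apply this inequality conditionally on $X^n,Z_1,\dots,Z_K$, with $G=m^n_{r,j}(rX^n+Z)$ and $c=\varphi_r(rX^n+Z)$. After integrating, we obtain
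\begin{align*}
    \int_0^t\E|Q_K\nabla m^n_{r,j}|^2\dd r\le C(t,\chi_*)\,\Bigl(\int_0^t\|m^n_{r,j}-\varphi_r\|^2\dd r\Bigr)^{1/2}\,.
\end{align*}
Now~\eqref{eq:rows} follows from~\eqref{eq:approx} and the density of test functions.

\textbf{Next, we propagate this bound along the flow.}
We have $\nabla F_n(Y^n_0)=w^n_0$, where $w^n$ solves the adjoint equation
\begin{align*}
    w^n_s=e_i+\int_s^t\nabla m^n_r(Y^n_r)\,w_r^n\dd r\,.
\end{align*}
In particular $|w_s^n|\le e^{bt}$. Split $w_r^n$ into its first $k$ coordinates and the rest. For $K\ge i$, this gives
\begin{align*}
    \|Q_Kw_s^n\|\le b\int_s^t\|Q_kw_r^n\|\dd r+e^{bt}\sum_{j\le k}\int_0^t\|Q_K\nabla m^n_{r,j}\|\dd r\,.
\end{align*}
Let $\eta(s)\deq\lim_{K}\limsup_n\|Q_Kw_s^n\|$. Send $n$, $K$ and $k$ to infinity, in this order. By~\eqref{eq:rows} and the reverse Fatou lemma, $\eta(s)\le b\int_s^t\eta(r)\dd r$. Hence $\eta=0$, and in particular
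\begin{align*}
    \lim_{K\to\infty}\limsup_{n\to\infty}\int|Q_K\nabla F_n|^2\dd\gamma=0\,.
\end{align*}

\textbf{We can now pass to the limit.}
By the Gaussian Poincar\'e inequality, the last integral bounds the squared distance from $F_n$ to $\E_\gamma[F_n\mid z_1,\dots,z_K]$. For fixed $K$, these conditional expectations are $e^{bt}$-Lipschitz functions on $\R^K$ and are bounded in $L^2(\gamma)$. They are precompact by the Arzel\`a--Ascoli theorem and dominated convergence. So $(F_n)$ is precompact.

Let $F$ be a limit point. By Theorem~\ref{thm:main}, $(Z,F(Z))$ has the law of $(Y_0,Y_{t,i})$ under $\Flow^\mu$. Thus $Y_{t,i}=F(Y_0)$, and $\KM_t^\mu$ exists. It is inverse to $\Enc^\mu_{t\to0}$ by Theorem~\ref{thm:wellposed}. The Lipschitz bound passes to the limit along an almost surely convergent subsequence. For $\KM^\mu=\lim_t\KM_t^\mu/t$, take a sequence of times that attains $L(\chi)$.
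\end{proof}

\subsection{Some examples}

\paragraph{Strongly log-concave measures.}
A measure on $\R^\N$ is $\alpha$-strongly log-concave if all its finite-dimensional marginals are. Applying Theorem~\ref{thm:lip} to $\mu^{[n]}\Rightarrow\mu$ gives a contraction theorem that requires no density.

\begin{corollary}\label{cor:caf}
Every $\alpha$-strongly log-concave measure $\mu$ on $\R^\N$ is the image of $\gamma$ under the $\alpha^{-1/2}$-Lipschitz map $\KM^\mu$. This map commutes with every admissible transformation that preserves $\mu$.
\end{corollary}

\paragraph{The $\Phi^4_2$ and $\Phi^4_3$ measures.}
Let $d\in\{2,3\}$, $\lambda>0$ and $\kappa\in\R$. For $\eps\in2^{-\N}$ and an even integer $\ell\ge2$, the lattice measure on the torus $\eps\mathbb Z^d/\ell\mathbb Z^d$ has density proportional to
\begin{align}\label{eq:phi4}
    \exp\Bigl(-\eps^d\sum_x\Bigl[\frac12\,\phi_x(-\Delta^\eps\phi)_x+\frac\lambda4\,\phi_x^4+\frac{\kappa+a^\eps(\lambda)}2\,\phi_x^2\Bigr]\Bigr)\,,
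\end{align}
where $a^\eps(\lambda)$ is the counterterm of \citet[(1.3)]{BD24} with unit mass. Its \emph{susceptibility} is $\eps^d\sum_x\E[\phi_0\phi_x]$. As recalled in that paper, the susceptibility is bounded in $\eps$ for all $\lambda,\kappa$ when $\ell$ is fixed. It is bounded in both $\eps$ and $\ell$ in the high-temperature phase $\kappa>\kappa_c(\lambda)$.

We view $\phi$ as a function that is constant on the cubes $x+[0,\eps)^d$ and vanishes outside $[-\ell/2,\ell/2)^d$. We identify $L^2(\R^d)$ with $\ell^2$ through the Haar basis, which consists of the indicators of the unit cubes and the Haar wavelets inside them. Then $\gamma$ is white noise and~\eqref{eq:phi4} is a finite-dimensional measure.

\begin{theorem}\label{thm:phi4}
Let $\mu_n$ be the measures~\eqref{eq:phi4}, with $\eps_n\to0$ and with $\ell_n$ constant or tending to infinity. Suppose that their susceptibilities are at most $\bar\chi$. The sequence is tight; pass to any subsequence with a weak limit $\mu$. Then $\mu$ admits a Kim--Milman map, and for a white noise $\xi$ on $\R^d$ the following hold.
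\begin{enumerate}[label=(\roman*)]
\item For every $f\in L^2(\R^d)$, $\langle\KM^{\mu_n}(\xi),f\rangle\to\langle\KM^\mu(\xi),f\rangle$ in mean square.
\item There is $L=L(d,\lambda,\kappa,\bar\chi)$ such that, for every $h\in L^2(\R^d)$, almost surely
\begin{align*}
    \|\KM^\mu(\xi+h)-\KM^\mu(\xi)\|_{L^2(\R^d)}\le L\,\|h\|_{L^2(\R^d)}\,.
\end{align*}
If $h\ge0$, then $\KM^\mu(\xi+h)-\KM^\mu(\xi)\ge0$.
\item $\KM^\mu$ commutes with every Euclidean motion that preserves $\mu$. If $\ell_n\to\infty$, this includes all translations.
\end{enumerate}
\end{theorem}

The $\Phi^4_3$ measure is singular with respect to the free field even in finite volume \citep{BG21}. Also, the lattice measures are not marginals of their limit, so the generality of Theorem~\ref{thm:lip} is needed. The work lies in checking that $\mu_n\Rightarrow\mu$. We do this in Appendix~\ref{app:phi4}, by showing that neither distant regions nor high frequencies help in estimating a fixed coordinate.

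\subsection{Two counterexamples}\label{sec:sharp}

Local convergence alone does not give stability, even for uniformly regular targets. Let $\mu_n=\mathcal N(0,\Sigma_n)$ with $\Sigma_n\deq I+\frac12(e_1\otimes e_n+e_n\otimes e_1)$ and $n\ge2$. Each finite marginal of $\mu_n$ eventually equals that of $\gamma$. However, $\KM^{\mu_n}=\Sigma_n^{1/2}$ has first coordinate $c_1z_1+c_2z_n$ with a fixed $c_2\ne0$, which does not converge.

The second example shows that the asymmetry between $s$ and $t$ in Theorem~\ref{thm:wellposed} is real, even between positive times.

\begin{proposition}
There is $\mu\in\cP_2(\R^\N)$ such that, for every $t>1$, $Y_t$ is not a function of $Y_1$. In particular, $\mu$ admits no Kim--Milman map.
\end{proposition}

\begin{proof}
Let $a_k\nearrow\infty$, and partition $\N$ into blocks $I_k$ of size $M_k\deq\lceil\exp(a_k^2/2+2a_k^{3/2})\rceil$. Under $\nu_1$, independently for each block $I_k$, one uniformly chosen coordinate equals $a_k$ and the others vanish. Let $\nu_0\deq\delta_0$ and $\mu\deq\frac12(\nu_0+\nu_1)$. Note that $\rho_t^{\nu_0}=\gamma$ for all $t$.

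On $I_k$, the density of $\rho_1^{\nu_1}$ with respect to $\gamma$ is $M_k^{-1}\sum_{j\in I_k}\exp(a_kz_j-a_k^2/2)$. If we keep only the terms with $z_j\le a_k+\sqrt{a_k}$, the mean tends to $1$ and the variance is at most $\exp(-a_k^{3/2})$. So the density tends to $1$ in $L^1(\gamma)$. If $a_k$ grows fast enough, then $\rho_1^{\nu_1}$ is within total variation distance $\frac12$ of $\gamma$.

For $t>1$, the statistic $a_k^{-1}\max_{j\in I_k}y_j$ tends in probability to $1$ under $\gamma$ and to $t$ under $\rho_t^{\nu_1}$. These measures are therefore mutually singular, and $m_t^\mu=m_t^{\nu_\sigma}$ holds $\rho_t^{\nu_\sigma}$-a.e.\ for $\sigma\in\{0,1\}$. Now choose $\sigma$ uniformly and run the flow $Y$ of $\nu_\sigma$. On $[1,t]$, this process satisfies Definition~\ref{def:flow} for $\mu$. By Proposition~\ref{prop:local}, $Y_1=\Enc^\mu_{t\to1}(Y_t)$, so $(Y_1,Y_t)$ has the same law as under $\Flow^\mu$. The bit $\sigma$ is a function of $Y_t$, but not of $Y_1$. The last assertion follows because $Y_0$ is a function of $Y_1$.
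\end{proof}

We do not know an intrinsic description of all the measures that admit a Kim--Milman map.

\newpage
\appendix

\section{Two technical lemmas}

\begin{lemma}\label{lem:graph}
Let $U$ be a random element of $\R^\N$. If $(U,F_n(U))\to(U,F(U))$ in law and $\|F_n(U)\|\to\|F(U)\|<\infty$, then $F_n(U)\to F(U)$ in $L^2$.
\end{lemma}

\begin{proof}
For bounded continuous $\varphi$, we have $\|F_n(U)-\varphi(U)\|\to\|F(U)-\varphi(U)\|$. Such $\varphi$ are dense in $L^2$.
\end{proof}

The continuity properties in the next proof are standard; see \citet{WV12}.

\begin{lemma}\label{lem:mmse}
Let $\mu_n\to\mu$ locally, and fix $i$ and $t>0$. Then $\mmse_i(\mu_n^E,t)\to\mmse_i(\mu^E,t)$ for every finite $E$. If
\begin{align}\label{eq:criterion}
    \inf_{E\ni i}\,\limsup_{n\to\infty}\,\bigl[\mmse_i(\mu_n^E,t)-\mmse_i(\mu_n,t)\bigr]=0\,,
\end{align}
where the infimum is over finite sets, then $\mmse_i(\mu_n,t)\to\mmse_i(\mu,t)$.
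\end{lemma}

\begin{proof}
Let $\gamma_E$ be the Gaussian density on $\R^E$. For $k=0,1,2$, the functions $q_k^n(y)\deq\int x_i^k\,\gamma_E(y-tx)\,\mu^E_n(\mathrm dx)$ converge pointwise to their analogues for $\mu^E$, and $\int q_2^n$ converges too. Since $(q_1^n)^2/q_0^n\le q_2^n$, generalized dominated convergence applies to $\|m^{\mu_n^E}_{t,i}\|^2=\int(q_1^n)^2/q_0^n$. This proves the first claim.

For $E\ni i$, we have $\mmse_i(\nu,t)\le\mmse_i(\nu^E,t)$ for every $\nu$. With~\eqref{eq:martconv}, this gives $\limsup_n\mmse_i(\mu_n,t)\le\mmse_i(\mu,t)$. With~\eqref{eq:criterion}, it gives $\liminf_n\mmse_i(\mu_n,t)\ge\mmse_i(\mu,t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:phi4}}\label{app:phi4}

In this appendix $|\cdot|$ is the norm of $L^2(\R^d)$. Let $S(x-y)\deq\E[\phi_x\phi_y]$ under $\mu_n$, and let $S$ also denote the corresponding convolution operator on the torus. We use three known results.

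\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Add site-dependent masses and an arbitrary external field to~\eqref{eq:phi4}. Then $\Cov(\phi_x,\phi_y)$ lies between $0$ and its value at zero external field \citep[Proposition~2.4]{BD24}. By the second Griffiths inequality, the latter is at most $S(x-y)$ if the added masses are non-negative.
\item\label{F2} There are $s_0>0$ and a function $p\ge0$, independent of $\eps$ and $\ell$, with $\int_0^{s_0}s^{-2}p(s)\dd s<\infty$, such that the susceptibility at mass $\kappa+1/s$ is at most $s+p(s)$ for $s\le s_0$ \citep[Proposition~4.1]{BD24}.
\item\label{F3} For every function $g$ on the edges of the torus, $\E\exp\langle g,\nabla^\eps\phi\rangle\le\exp(\frac12|g|^2)$, where sums carry the weight $\eps^d$ \citep[Gaussian domination;][]{FSS76}.
\end{enumerate}

\subsection{The covariance bound}

Given $t\phi+Z$, the field has the law~\eqref{eq:phi4} with mass $\kappa+t^2$ and an external field. By~\ref{F1} and Schur's test, the norm of its covariance operator is at most the susceptibility at mass $\kappa+t^2$. Let $t_0\deq s_0^{-1/2}$. By~\ref{F2}, all $\mu_n$ satisfy~\eqref{theta} with
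\begin{align*}
    \chi(t)\deq\bar\chi\quad(t<t_0)\,,\qquad\chi(t)\deq\min\{\bar\chi,\;t^{-2}+p(t^{-2})\}\quad(t\ge t_0)\,.
\end{align*}
The substitution $s=r^{-2}$ gives
\begin{align*}
    L(\chi)\le\frac1{t_0}\exp\Bigl(\frac{\bar\chi t_0^2}2+\frac12\int_0^{s_0}\frac{p(s)}{s^2}\dd s\Bigr)<\infty\,.
\end{align*}
Each coordinate of $\mu_n$ is thus a centered Lipschitz function of a Gaussian vector, and is sub-Gaussian uniformly in $n$. So $(\mu_n)$ is tight, and weak convergence implies local convergence.

We now verify~\eqref{eq:criterion}. Fix $t>0$ and a Haar function $f=e_i$. It is supported in a unit cube contained in some box $[-R_0,R_0)^d$. Throughout, $n$ is large.

\subsection{Discarding distant observations}

Let $\Lambda\deq[-R,R)^d$ for an integer $R>R_0$. We show that ignoring the observation outside $\Lambda$ increases the error by $O(1/(R-R_0))$, uniformly in $n$. If $\ell_n$ is constant, this step is not needed: take $R=\ell_n/2$, and note that the coordinates outside $\Lambda$ vanish.

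Observe the field with precision $t^2$ on $\Lambda$ and with precision $\tau\in[0,t^2]$ outside $\Lambda$. Let $A$ be the conditional covariance operator. As in~\eqref{eq:sl1}, the derivative in $\tau$ of the error in estimating $\langle\phi,f\rangle$ is $-\E|\mathbf 1_{\Lambda^{\mathsf c}}Af|^2$. Let $\bar f$ be the pointwise absolute value of $f$. By~\ref{F1}, the total increase in the error is at most
\begin{align}\label{eq:ir}
    t^2\,|\mathbf 1_{\Lambda^{\mathsf c}}S\bar f|^2\le t^2\,\bar\chi\,\|f\|_{L^1}\,\sup_{\Lambda^{\mathsf c}}S\bar f\,.
\end{align}

Let $\sigma(u)\deq\eps^{d-1}\sum_{x:\,x_1=u}S(x)$ and $N\deq\ell/\eps$. The transfer operator $\mathsf K$ in the first direction is positive definite, with eigenvalues $\lambda_a>0$. If $\Psi$ denotes multiplication by the sum of the field over a slice, then
\begin{align*}
    \sigma(k\eps)\propto\tr(\Psi\mathsf K^k\Psi\mathsf K^{N-k})=\sum_{a,b}\Psi_{ab}^2\,\lambda_a^k\lambda_b^{N-k}\,.
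\end{align*}
This is convex in $k$ and symmetric about $N/2$. So $\sigma$ is non-increasing on $[0,\ell/2]$. Since $\eps\sum_u\sigma(u)\le\bar\chi$, we get $\sigma(u)\le\bar\chi/u$ on this interval. A point outside $\Lambda$ is at torus distance at least $R-R_0$ from the support of $f$ in one of the coordinate directions. Hence
\begin{align*}
    \sup_{\Lambda^{\mathsf c}}S\bar f\le\frac{\bar\chi\,\|f\|_{L^\infty}}{R-R_0}\,,
\end{align*}
and~\eqref{eq:ir} gives the claim.

\subsection{Discarding high frequencies}

Now fix $\Lambda$, and let $X\deq\mathbf 1_\Lambda\phi$ and $V\deq tX+Z$. For dyadic $\delta\le1$, let $P_\delta$ be the projection onto the functions on $\Lambda$ that are constant on dyadic cubes of side $\delta$. Its range is spanned by finitely many Haar functions. It remains to show that
\begin{align}\label{eq:uv}
    \lim_{\delta\searrow0}\,\limsup_{n\to\infty}\,\bigl\|\E[X_i\mid V]-\E[X_i\mid P_\delta V]\bigr\|=0\,.
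\end{align}

For $\eps<\delta$, consider the direct sum of the lattice Neumann Laplacians of the $\delta$-cubes in $\Lambda$. Let $G_\delta$ be its inverse on the lattice functions $h$ on $\Lambda$ with $P_\delta h=0$, extended by zero on their orthogonal complement. For such $h$, apply~\ref{F3} with $g=\nabla^\eps G_\delta h$ on the edges inside the cubes and $g=0$ elsewhere. This gives
\begin{align}\label{eq:subg}
    \E\exp\langle h,X\rangle\le\exp\bigl(\tfrac12\langle h,G_\delta h\rangle\bigr)\,.
\end{align}
The Neumann eigenvalues of one cube are $4\eps^{-2}\sum_j\sin^2(\pi k_j\eps/2\delta)\ge4|k|^2/\delta^2$, for $k\in\{0,\dots,\delta/\eps-1\}^d$. Since $\sum_{k\ne0}|k|^{-4}<\infty$ for $d\le3$,
\begin{align*}
    \|G_\delta\|_\HS^2\le C_R\,\delta^{4-d}\,.
\end{align*}

Suppose that a random vector $U$ satisfies $\E e^{\langle h,U\rangle}\le e^{\langle h,Gh\rangle/2}$ for all $h$. Let $U'$ be an independent copy and let $\Gamma\sim\mathcal N(0,G)$ be independent of $U$. If $c^2\|G\|_\HS^2\le\frac12$, then
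\begin{align}\label{eq:overlap}
    \E e^{c\langle U,U'\rangle}\le\E e^{c\langle U,\Gamma\rangle}\le\E e^{c^2\langle\Gamma,G\Gamma\rangle/2}=\det(I-c^2G^2)^{-1/2}\le e^{c^2\|G\|_\HS^2}\,.
\end{align}

Fix $\delta_0$ with $4t^4C_R\,\delta_0^{4-d}\le\frac12$ and $P_{\delta_0}f=f$. For $\delta<\delta_0$, write $X=U_0+U_1+U_2$, where
\begin{align*}
    U_0\deq P_{\delta_0}X\,,\qquad U_1\deq(P_\delta-P_{\delta_0})X\,,\qquad U_2\deq X-P_\delta X\,.
\end{align*}
By~\eqref{eq:subg}, the bound~\eqref{eq:overlap} with $c=2t^2$ applies to $U_1$ with a compression of $G_{\delta_0}$, and to $U_2$ with $G_\delta$. For a bounded function $\psi=\psi(U_0)$, define
\begin{align*}
    q_\psi(z)\deq\E\bigl[\psi\exp\bigl(t\langle X,z\rangle-t^2|X|^2/2\bigr)\bigr]\,,\qquad q_\psi^\delta\deq\E_\gamma[q_\psi\mid P_\delta z]\,.
\end{align*}
The function $q^\delta_\psi$ is given by the same formula as $q_\psi$, with $P_\delta X$ in place of $X$. The density of $V$ with respect to $\gamma$ is $q_1$. Moreover, $\E[\psi\mid V]=(q_\psi/q_1)(V)$ and $\E[\psi\mid P_\delta V]=(q^\delta_\psi/q^\delta_1)(V)$.

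Assume first that $\psi$ vanishes for $|U_0|>B$. With primes denoting an independent copy,
\begin{align*}
    \|q_\psi-q_\psi^\delta\|_{L^2(\gamma)}^2
    &=\E\bigl[\psi\psi'\,e^{t^2\langle U_0,U_0'\rangle}\,e^{t^2\langle U_1,U_1'\rangle}\,\bigl(e^{t^2\langle U_2,U_2'\rangle}-1\bigr)\bigr]\\
    &\le\|\psi\|_\infty^2\,e^{t^2B^2}\,e^{1/4}\,\bigl(\exp(4t^4C_R\,\delta^{4-d})-1\bigr)^{1/2}\,.
\end{align*}
Here we used Cauchy--Schwarz, \eqref{eq:overlap}, and $\E e^{t^2\langle U_2,U_2'\rangle}\ge1$, which follows from Jensen's inequality. The bound tends to zero with $\delta$, uniformly in $n$.

For a general bounded $\psi$, truncating to $\{|U_0|\le B\}$ changes $q_\psi$ and $q^\delta_\psi$ by at most $\|\psi\|_\infty\,\mathbb P(|U_0|>B)$ in $L^1(\gamma)$. This is small for large $B$, uniformly in $n$, because $U_0$ has a fixed finite number of coordinates. Hence $\|q_\psi-q^\delta_\psi\|_{L^1(\gamma)}\to0$ uniformly in $n$. The same then holds for
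\begin{align*}
    \E\bigl|\E[\psi\mid V]-\E[\psi\mid P_\delta V]\bigr|\le\|q_\psi-q_\psi^\delta\|_{L^1(\gamma)}+\|\psi\|_\infty\,\|q_1-q_1^\delta\|_{L^1(\gamma)}\,.
\end{align*}
As $\psi$ is bounded, the convergence also holds in $L^2$. Take for $\psi$ the truncations of $X_i$, which approximate $X_i$ in $L^2$ uniformly in $n$ by the sub-Gaussian bound. This proves~\eqref{eq:uv}.

\subsection{Conclusion}

The last two steps give~\eqref{eq:criterion}, so $\mu_n\Rightarrow\mu$ by Lemma~\ref{lem:mmse}. Theorem~\ref{thm:lip} gives the existence of $\KM^\mu$ and the Lipschitz bound in (ii). Theorem~\ref{thm:main} gives (i) when $f$ is a finite combination of Haar functions. The general case follows from $\E\langle\phi,f\rangle^2\le\bar\chi\,|f|^2$, which holds under every $\mu_n$ and under $\mu$.

By~\ref{F1}, the matrix $\nabla m_t^{\mu_n}$ has non-negative entries in the basis of lattice sites, and hence so does the Jacobian of $\KM_t^{\mu_n}$. Averaging over lattice cubes preserves positivity. Thus $\langle\KM^{\mu_n}(\xi+h)-\KM^{\mu_n}(\xi),f\rangle\ge0$ whenever $f,h\ge0$. This passes to the limit by (i) and the Cameron--Martin theorem, which completes (ii).

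Euclidean motions are admissible for $\mu$, so the first claim in (iii) is Corollary~\ref{cor:sym}. If $\ell_n\to\infty$, then $\mu$ inherits invariance under dyadic translations from the lattice measures. Invariance under all translations follows from the covariance bound and the continuity of translation in $L^2(\R^d)$. \qed

\end{document}
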